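\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[text={6in,9in},centering]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}
\newcommand{\lr}[1]{\left\langle\!\left\langle{#1}\right\rangle\!\right\rangle}
\DeclareMathOperator{\av}{\mathsf{av}}
\DeclareMathOperator{\var}{\mathsf{var}}
\DeclareMathOperator{\cov}{\mathsf{cov}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
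\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf\LARGE Synchronization and Dispersion:\\ Optimal Accuracy and Speed in Networks\\[1mm] of Noisy Learning Circuits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Redundant circuits that follow a noisy, saturated gradient learn more accurately when they are synchronized. We ask whether some other use of the same connections would do better. Circuits that disagree drift at different rates, so their differences carry information about the solution, and synchrony discards it. We allow every protocol based on the differences between circuits, with any nonlinearity, gain and memory. For every network size and noise level, perfect synchrony exactly minimizes the long-run mean square of the saturated gradient, and each departure from synchrony has an explicit cost. It also exactly minimizes the mean squared error of the circuits once their number $n$ is at least the noise variance $\sigma^2$. For speed the answer is reversed. A synchronized network needs time of order $R$ to reach a solution at distance $R$, whereas the optimal time is asymptotically $\frac{6n\sigma^2}{n^2-1}\log R$. This time is attained by spreading the circuits evenly over the quantiles of the remaining uncertainty and synchronizing only at the end.
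\end{abstract}

\section{Introduction}
A nervous system built from unreliable parts can protect a computation by running several copies of it and letting them communicate. \citet{BS10} studied this idea for $n$ circuits that learn a regression coefficient through a noisy gradient flow with a $\tanh$ saturation. They bounded the disagreement among diffusively coupled copies in terms of the network Laplacian, and argued that small disagreement gives accurate and rapid learning.

Their analysis takes agreement as the purpose of communication. We ask whether it is the right purpose: {\em among all the things the circuits could do with their differences, is synchronizing the best?} If the gradient were linear, the differences would evolve without regard to the solution and would say nothing about it. Saturation changes this. Two circuits far out on the same side of the solution drift in parallel, while two on opposite sides approach each other. A network that keeps some disagreement can therefore measure where the solution lies, and it might use this to cancel noise that averaging leaves behind.

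We show that in the steady state this information is worth less than it costs, so that synchrony is exactly optimal. Far from the solution the same information reduces the learning time from linear to logarithmic in the distance, and we find the best constant.

Earlier work on collective enhancement of precision estimates what a given coupling achieves \citep{Needleman01,Tabareau10,BS13,Boffi20}. The closest optimality results known to us concern linear systems. \citet{Masuda10} show that no fixed linear network reduces collective fluctuations below the $n^{-1/2}$ level of an undirected one, and \citet{Bamieh12} derive limits on local linear feedback from relative measurements. For nonlinear filtering there is the Cram\'er--Rao bound of \citet{BZ76}. Applied with the maximal slope of $\tanh$, that approach gives the error floor $\sigma^2/2n$, which lies strictly below the error of synchrony and misses it by an unbounded factor when the noise is large. We start from the entropy balance of the nonlinear filter \citep{MZ84,MN05}. The new ingredients are a sharp inequality for that balance and a companion balance for quantiles. Our fast protocol adapts the probabilistic bisection of \citet{Horstein63} and \citet{Burnashev74}.

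Section~\ref{sec:setup} defines the model and the admissible protocols. Section~\ref{sec:theorems} states and interprets the results, and Section~\ref{sec:discussion} discusses their scope. Numerical values appear in Section~\ref{sec:values}, and all proofs are collected in Section~\ref{sec:proofs}.

\section{Communication Among Learning Circuits as a Control Problem}\label{sec:setup}
\subsection{Problem Setup}
Each circuit holds an estimate $w_i$ of the least-squares slope $w^*$ of a data set with input vector $\bx$. Set $X_i=\nor{\bx}^2(w_i-w^*)$ and measure time in units of $\nor{\bx}^{-2}$. The network of \citet{BS10} becomes
\begin{equation}\label{eqn:network}
dX_t=-\bigl(\tanh(X_t)+LX_t\bigr)dt+\sigma\,dB_t .
\end{equation}
Here $B$ is a standard Wiener process in $\bbR^n$, $L$ is the rescaled Laplacian, and $\sigma>0$ is the original noise amplitude times $\nor{\bx}$. A bar, or the symbol $\av$, denotes the average over $i=1,\dots,n$, and $P=I-\frac1n\one\one^{\top}$. Redundancy and noise will enter through
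\[
\beta=2n/\sigma^2 .
\]

\subsection{Protocols and Perfect Synchrony}
We replace the diffusive term by an arbitrary cumulative input $U_t\in\bbR^n$:
\begin{equation}\label{eqn:controlled}
X_t=x^0+U_t-\int_0^t\tanh(X_{t'})\,dt'+\sigma B_t,\qquad Z_t:=P(X_t-U_t).
\end{equation}
The process $Z$ records the differences $X_i-X_j$, less the known contribution of the input.

\begin{definition}[Protocol]
A protocol is a pair of c\`adl\`ag processes $U_t\in\bbR^n$ and $A_t\in\bbR$, given by non-anticipating measurable functionals of $Z$ and of a random seed independent of $B$. Its readout is $\Xh_t=\Xb_t+A_t$.
\end{definition}

Because $\tanh$ is bounded, Girsanov's theorem gives~\eqref{eqn:controlled} a weak solution that is unique in law. The definition includes~\eqref{eqn:network}, directed and time-varying networks, Lipschitz nonlinear couplings, delays and pulsed averaging. The inputs need not sum to zero. The readout can be one circuit, a weighted mean, the median, or the output of an optimal filter. What is excluded is a noiseless absolute reference, with which the noise could be cancelled outright.

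{\em Perfect synchrony} is the protocol $U=-Z$, $A=0$. All circuits then share the value $\Xb_t$, which obeys $d\Xb_t=-\tanh(\Xb_t)dt+\sqrt{2/\beta}\,dW_t$ for a scalar Wiener process $W$. The stationary density is $\rho_*(z)\propto\cosh^{-\beta}z$, and we write $\bbE_*$ for expectation under it. This is the strong coupling limit of any connected undirected network, as one sees from the stationary density of~\eqref{eqn:network}, which is proportional to $e^{-\scal{x}{Lx}/\sigma^2}\prod_i\cosh^{-2/\sigma^2}x_i$.

\subsection{A Comment on What Disagreement Reveals}
Put $M_t=\Xb_t-\bar U_t-\bar x^0$, and let $\cY_t$ be generated by the seed and by $Z$ up to time $t$. Then $X_i=M+y_i$, where $y_i=Z_i+U_i+\bar x^0$ is $\cY_t$-measurable. With $f_i=\tanh(\cdot+y_i)$ and $W=\sqrt n\,\bar B$,
\begin{equation}\label{eqn:hidden}
dM=-\bar f(M)\,dt+\sqrt{2/\beta}\,dW,\qquad dZ_i=-(f_i-\bar f)(M)\,dt+\sigma\,(P\,dB)_i ,
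\end{equation}
and $W$ is independent of $PB$. The protocol thus faces one hidden scalar. Its choice of the offsets $y_i$ sets both the restoring force on that scalar and the sensor through which it is seen. Under synchrony the sensor is switched off.

\section{Limits on Uncertainty and Speed in Learning}\label{sec:theorems}
\subsection{Preliminaries}
We measure steady-state performance by the long-run mean
\[
\lr{\Psi}=\liminf_{t\to\infty}\frac1t\int_0^t\bbE\Psi_{t'}\,dt' .
\]
Under $\rho_*$, the variable $(1+\tanh z)/2$ has the Beta$(\beta/2,\beta/2)$ law. Perfect synchrony therefore achieves
\begin{equation}\label{eqn:vstar}
\bbE_*\tanh^2z=\frac1{1+\beta},\qquad
v_*:=\bbE_*z^2=\sum_{j\ge0}\frac{2}{(\beta+2j)^2}\le\frac2{\beta^2}+\frac1{1+\beta}.
\end{equation}

\subsection{Uncertainty Estimates}
The estimates in this subsection hold for every initial state $x^0$, even one known to the protocol. The first concerns the saturated gradient at the readout, whose square agrees to leading order with the squared error near the solution.

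\begin{theorem}[No protocol improves on synchrony]\label{thm:gradient}
For all $n$ and $\sigma$, every protocol satisfies
\[
\lr{\tanh^2\Xh-\frac{\beta}{8(\beta+2)^2}\,\av\bigl(\tanh X_i-\tanh\Xh\bigr)^2}\ \ge\ \frac1{1+\beta}.
\]
Perfect synchrony attains equality.
\end{theorem}

The second term shows that synchrony is necessary as well as sufficient. A protocol whose average loss converges to nearly the optimal value must keep the gradients of its circuits close together most of the time. We turn next to the squared error itself.

\begin{theorem}[Least possible distance to the solution]\label{thm:mse}\ 
\begin{enumerate}
\item[(a)] If $n\ge\sigma^2$, every protocol satisfies $\lr{\av X_i^2}\ge v_*$.
\item[(b)] There are absolute constants $\beta_0,c>0$ such that, if $\beta\ge\beta_0$, every protocol satisfies
\[
\lr{\Xh^2-\frac c\beta\,\av\tanh^2(X_i-\Xh)}\ge v_* .
\]
\end{enumerate}
Perfect synchrony attains equality in both statements.
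\end{theorem}

Part (b) rules out sacrificing some circuits as probes to improve the readout. Part (a) gives the exact minimum of the quantity in Theorem~3.3 of \citet{BS10}. The lower bound stated there is at least $\sigma^2/n=2/\beta$ when $\nor{\bx}=1$. It needs correcting, since strong coupling approaches $v_*$, and $v_*<2/\beta$ for $\beta\ge2$.

\begin{theorem}[Arbitrary noise levels]\label{thm:allnoise}
For all $n$ and $\sigma$, every protocol satisfies
\[
\lr{\Xh^2}\ \ge\ \max\{1/\beta,\ 2/\beta^2\}\ \ge\ v_*/2 .
\]
The bound $2/\beta^2$ remains valid if $\tanh$ is replaced by any nondecreasing function with values in $[-1,1]$.
\end{theorem}

By~\eqref{eqn:vstar}, synchrony is also within a factor $1+\beta^2/2$ of the optimum, which is informative when the noise is large. For the hard saturation $\sgn$, the synchronized law is Laplace with variance $2/\beta^2$, so synchrony is then exactly optimal for all $n$ and $\sigma$. In the special case $\bar U=A=0$, the bound $2/\beta^2$ reflects the bang-bang principle of \citet{Benes74}.

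\subsection{Speed Estimates}
Suppose now that all circuits start at a common value and that the solution lies at an unknown displacement $\theta$, so that $x^0=-\theta\one$ with $|\theta|\le R$. A protocol may depend on $R$ but not on $\theta$. In~\eqref{eqn:network} the drift of $\Xb$ is at most one in magnitude, so no undirected network brings its average to the solution in less than about $|\theta|$ time units. Define
\[
\gamma=\frac{n^2-1}{6n\sigma^2},\qquad t_R=\frac{\log R}{\gamma}.
\]

\begin{theorem}[Optimal learning time]\label{thm:speed}
Fix $n\ge2$, $\sigma>0$ and $\eta\in(0,1)$, and let $R\to\infty$.
\begin{enumerate}
\item[(a)] If $\theta$ is uniform on $[-R,R]$, then $\bbP\bigl[|\Xh_t|\le R^{\eta/2}\bigr]\to0$ for any protocols and any times $t\le(1-\eta)t_R$.
\item[(b)] There are protocols that are perfectly synchronized at all times $t\ge(1+\eta)t_R$, with the law of $\Xb_t$ within $o(1)$ of $\rho_*$ in total variation, uniformly in such $t$ and in $|\theta|\le R$.
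\end{enumerate}
\end{theorem}

Shortly before $t_R$, every protocol still has an error that is a power of $R$. Shortly afterwards, the error can have the steady-state law of perfect synchrony.

\section{Discussion}\label{sec:discussion}
\subsection{Synchronization and Dispersion as Phases of Learning}
The results give two different roles to the same redundant circuits. Near the solution they should agree, and plain diffusive coupling of sufficient strength comes arbitrarily close to the optimum. Far from the solution they should disperse, since a saturated gradient reports only a direction, and several directions are useful only if they are taken at different places. The model thus suggests high variability across circuits early in learning, followed by a collapse to synchrony. The protocol in Theorem~\ref{thm:speed} uses large inputs and an exact memory, so it is a benchmark and not a proposed neural mechanism.

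\subsection{Extensions and Open Cases}
For the squared error we have not proved exact optimality over the whole parameter range. Theorem~\ref{thm:mse}(a) leaves out $\beta<2$, and part (b) leaves out $\beta<\beta_0$, where we have not tried to make $\beta_0$ small. In those ranges we have Theorems~\ref{thm:gradient} and~\ref{thm:allnoise}, and we conjecture that $v_*$ is still the minimum. Our arguments rely on the ordering of the real line, so vector-valued parameters would need other methods.

\section{Numerical Values}\label{sec:values}
Table~\ref{tab:values} evaluates the formulas above at the three pairs $(n,\sigma)$ tabulated by \citet{BS10}. No simulation is involved. In the last row the least possible mean squared error of the circuits is exactly $\pi^2/12$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
$(n,\sigma)$ & $\beta$ & $\min\lr{\tanh^2\Xh}$ & Lower bound on $\lr{\av X_i^2}$ & $v_*$ & $t_R/\log R$\\ \hline\hline
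$(20,10)$ & 0.4 & 0.714 & 12.50 & 13.13 & 30.08\\
$(20,5)$ & 1.6 & 0.385 & 0.781 & 1.150 & 7.52\\
$(100,10)$ & 2 & 0.333 & 0.822 & 0.822 & 6.00
\end{tabular}
\caption{{\em Limits over all protocols, and the error $v_*$ of perfect synchrony.}}
\label{tab:values}
\end{table}

\section{Proofs}\label{sec:proofs}
The uncertainty estimates rest on an inequality that involves no dynamics. Let $\rho$ be a positive $C^1$ probability density with bounded score $s=-\rho'/\rho$. Norms, inner products and variances of functions refer to $L^2(\rho)$. For bounded functions $g_1,\dots,g_n$ put
\[
\cH(g)=\frac1\beta\nor{s}^2-\scal{\bar g}{s}-\frac\beta4\av\var(g_i-\bar g).
\]
Let $f=\tanh$ and $f_i=\tanh(\cdot+y_i)$, and set $k_i=f-f_i$, $r=s/\beta-f$, $a=\nor{f}$ and $\lambda=1/(\beta+2)$. Define $\Gamma=\av\Gamma_i$, where
\begin{equation}\label{eqn:Gamma}
\Gamma_i=(1-\lambda)\nor{r}^2+\lambda\nor{r+k_i}^2=\nor{r+\lambda k_i}^2+\lambda(1-\lambda)\nor{k_i}^2 .
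\end{equation}

\begin{lemma}\label{lem:key}
For all $\beta>0$ and all offsets $y_i$, we have $\cH(f_1,\dots,f_n)\ge1-(1+\beta)a^2+\beta\Gamma/8$.
\end{lemma}
\begin{proof}
Integration by parts gives $\scal{\phi}{s}=\int\phi'\rho$. Since $f'=1-f^2$ and $k_i'=k_i^2-2k_if$, substituting $f=s/\beta-r$ yields
\begin{equation}\label{eqn:parts}
\scal{f}{s}=1-a^2=\beta a^2+\beta\scal{f}{r},\qquad
\scal{k_i}{s}=\beta\lambda\bigl(\nor{r+k_i}^2-\nor{r}^2\bigr).
\end{equation}
Also $\nor{s}^2/\beta=\beta\nor{r}^2+2\scal{f}{s}-\beta a^2$. Hence
\[
\cH(f_1,\dots,f_n)=1-(1+\beta)a^2+\beta\Gamma-\frac\beta4\av\var(k_i-\bar k),
\]
and we must show that $\av\var(k_i-\bar k)\le\frac72\Gamma$. If $\beta\le3/2$, this follows from $\av\var(k_i-\bar k)\le\av\nor{k_i+r}^2\le\Gamma/\lambda$.

If $\beta>3/2$, we prove the stronger statement $\var k_i\le\frac72\Gamma_i$. The addition formula gives
\begin{equation}\label{eqn:addition}
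k_i=\tau_i(1-ff_i),\qquad\tau_i=-\tanh y_i .
\end{equation}
Thus $\var k_i\le\nor{ff_i}^2\le a^2$. Moreover, when $\tau_i\ne0$, the ratio $\var k_i/\nor{k_i}^2$ is the squared distance from the constant $1$ to the line spanned by $1-ff_i$. This is at most $\nor{ff_i}^2$, so $\var k_i\le a^2\nor{k_i}^2$ as well.

If $a^2\le\frac72\lambda(1-\lambda)$, the last bound and~\eqref{eqn:Gamma} finish the proof. Otherwise the first identity in~\eqref{eqn:parts} gives
\[
\frac{\nor{r}}a\ge\frac{1+\beta-a^{-2}}{\beta}\ge\frac{5\beta^2+6\beta-1}{7\beta(\beta+1)}\ge\frac57 .
\]
Since $1-\lambda\ge5/7$, we obtain $\Gamma_i\ge(5/7)^3a^2\ge\frac27a^2\ge\frac27\var k_i$.
\end{proof}

\subsection{Two Balance Laws for the Conditional Distribution}
Let $\pi_t$ be the law of $M_t$ given $\cY_t$. We use the filtering equation of \citet{FKK72}, which permits bounded drifts that depend on past observations \citep[Theorem~8.1]{LS01}. For~\eqref{eqn:hidden} and $\phi\in C^2$ with bounded first and second derivatives, it reads
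\begin{equation}\label{eqn:fkk}
d\pi_t(\phi)=\pi_t\bigl(\phi''/\beta-\bar f\phi'\bigr)dt-\frac1\sigma\sum_i\cov_{\pi_t}(\phi,f_i-\bar f)\,dI_i ,
\end{equation}
where $I$ is a standard $\cY_t$-Wiener process in the zero-mean subspace.

To avoid questions of regularity we smooth $\pi_t$. Fix $\eps\in(0,1)$ and an independent variable $\zeta$ with density $\frac12\cosh^{-2}$, so that $\bbE\zeta^2<1$. Let $\rho$ and $F$ be the density and distribution function of $M_t+\eps\zeta$ given $\cY_t$. Put $u=\min(F,1-F)$ and
\[
g_i(m)=\bbE[f_i(M_t)\mid\cY_t,\ M_t+\eps\zeta=m],\qquad N_i(m)=\cov_\rho\bigl(g_i,1_{(m,\infty)}\bigr).
\]
The density of $\zeta$ is log-concave, so each $g_i$ is nondecreasing and $0\le N_i\le2F(1-F)$. From now on $\cH$ means $\cH(g)$.

Let $\varrho$ be either $\rho_*$ or the Laplace density $\frac12e^{-|z|}$, and let $T$ be the increasing map that carries $\varrho$ to $\rho$. For an odd $C^1$ function $b$ with $b'\ge0$ of polynomial growth, define
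\[
\cG=\int\Bigl(\frac{b'}{\beta T'}-b\,\bar g(T)\Bigr)\varrho\,dz-\cI,\qquad
\cI=\frac\beta4\int\frac{b'T'}{\varrho}\,\av\bigl(N_i(T)-\bar N(T)\bigr)^2dz .
\]

\begin{lemma}\label{lem:balance}
The time averages of $\bbE\cH$ and $\bbE\cG$ over $[0,t]$ tend to zero as $t\to\infty$. This remains true if $\tanh$ is replaced by any nondecreasing function with values in $[-1,1]$.
\end{lemma}
\begin{proof}
Apply~\eqref{eqn:fkk} to the smoothing kernel and to its primitive. For each fixed $m$, with $\delta_i=g_i-\bar g$,
\begin{align*}
d\rho&=\bigl(\rho'/\beta+\bar g\rho\bigr)'dt-\sigma^{-1}\rho\sum_i\bigl(\delta_i-\scal{\delta_i}{1}\bigr)dI_i,\\
dF&=\bigl(\rho'/\beta+\bar g\rho\bigr)dt+\sigma^{-1}\sum_i(N_i-\bar N)\,dI_i .
\end{align*}
Define $G$ on $(0,1)$ by $G\bigl(\int_{-\infty}^z\varrho\bigr)=\int_z^\infty b\varrho$. At $m=T(z)$ we then have $G'(F)=-b(z)$ and $G''(F)=-b'(z)/\varrho(z)$. Apply It\^o's formula to $-\rho\log\rho$ and to $G(F)$ at fixed $m$.

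In this proof, constants may depend on $\eps$, $b$, $n$ and $\sigma$. The form of the kernel bounds each of $\rho$, $|\rho'|$, $|\rho''|$ and $|(\bar g\rho)'|$ by $C\rho\le C'u$. Also $|G'(F)|+u|G''(F)|\le Cu^{-1/4}$, because $\varrho$ has exponential tails. Both functions, and all coefficients in their It\^o expansions, are therefore bounded by $Cu^{3/4}$. Since $M$ has bounded drift, $\bbE u(m)^{3/4}$ decays exponentially in $|m|$ on bounded time intervals. We may thus take expectations, integrate over $m$, and integrate by parts. Using $n/\sigma^2=\beta/2$, we get
\[
\Bigl[-\bbE\int\rho\log\rho\,dm\Bigr]_0^t=\int_0^t\bbE\cH\,dt',\qquad
\Bigl[\bbE\int G(F)\,dm\Bigr]_0^t=\int_0^t\bbE\cG\,dt' .
\]

By Chebyshev's inequality, $\int u^{3/4}dm$ is at most six times the standard deviation of $\rho$. It\^o's formula for $M^2$, together with~\eqref{eqn:fkk} for $\phi(m)=m$, gives
\[
\frac{d}{dt}\bbE\var(M_t\mid\cY_t)\le\frac2\beta-2\,\bbE\cov\bigl(M_t,\bar f(M_t)\mid\cY_t\bigr)\le\frac2\beta ,
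\]
since $\bar f$ is nondecreasing. Both time integrals are therefore $O(\sqrt t)$.
\end{proof}

The remaining estimates hold at a fixed time and for a fixed history. Translating $\rho$ and the $g_i$ together changes neither $\cH$ nor $\cG$. As $\Xh_t-M_t$ is $\cY_t$-measurable, we may take $\rho$ to be the conditional density of $\Xh_t+\eps\zeta$, and then $y_i=X_i-\Xh$. We write $m_2=\int m^2\rho\,dm$, so that $\bbE m_2\le\bbE\Xh_t^2+\eps^2$. Terms $O(\eps)$ are uniform in time and history.

\subsection{The Saturated Gradient: Proof of Theorem~\ref{thm:gradient}}
Since $f_i$ is $1$-Lipschitz, $\nor{g_i-f_i}\le\eps$. Also $\nor{s}\le\beta(1+\nor{r})$ and $\nor{r}^2\le2\Gamma$. Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eqn:H}
\frac{\cH}{1+\beta}\ge\frac1{1+\beta}-a^2+\Bigl(\frac{\beta}{8(1+\beta)}-O(\eps)\Bigr)\Gamma-O(\eps).
\end{equation}
By~\eqref{eqn:Gamma}, $\Gamma\ge\frac{1+\beta}{(\beta+2)^2}\av\nor{k_i}^2$. Up to $O(\eps)$, the expectations of $a^2$ and $\nor{k_i}^2$ are those of $\tanh^2\Xh$ and $(\tanh\Xh-\tanh X_i)^2$. Take expectations in~\eqref{eqn:H}, average over time using Lemma~\ref{lem:balance}, and let $\eps\to0$. Equality under synchrony, here and in Theorem~\ref{thm:mse}, follows from~\eqref{eqn:vstar} and the ergodicity of the synchronized diffusion. \qed

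\subsection{Distance to the Solution: Proof of Theorem~\ref{thm:mse}}
Assume $\beta\ge2$ and take $\varrho=\rho_*$. Let $V=\log\cosh$ and $\ell(z)=z^2-\tanh^2z$. The function $\ell$ is convex, since $\ell''=8f^2-6f^4$. Choose
\[
b(z)=\frac{\beta}{\rho_*(z)}\int_z^\infty(\ell-\bbE_*\ell)\rho_*,\qquad\text{so that}\quad fb-b'/\beta=\ell-\bbE_*\ell .
\]
Then $b$ is odd and positive on $(0,\infty)$, and $b$ and $b'$ grow polynomially. Differentiating the equation once and twice gives
\begin{equation}\label{eqn:b}
b'\rho_*=\beta\int_z^\infty(\ell'-f'b)\rho_*,\qquad b'''/\beta=f''b+2f'b'+fb''-\ell'' .
\end{equation}
The first identity shows that $b'>0$ for large $|z|$. The second excludes a negative minimum of $b'$, because $f''b\le0$. Thus $b'\ge0$. Since $\ell'\le8fV$ on $[0,\infty)$, we also have
\begin{equation}\label{eqn:bprime}
b'(z)\le\frac{\beta}{\rho_*(z)}\int_z^\infty\ell'\rho_*\le8\bigl(V(z)+1/\beta\bigr).
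\end{equation}

For $z>0$ put $D=(T(z)-T(-z))/2$. The increment of $\tanh$ over an interval of given length is largest when the interval is centered at zero. With concavity on $[0,\infty)$, this gives
\[
f_i(T(z))-f_i(T(-z))\le2f(D)\le2f(z)+2f'(z)(D-z).
\]
Hence $\bbE_*[b\,f_i(T)]\le\bbE_*[bf+bf'(T-z)]$. Next use $1/T'\ge1-(T'-1)$, the identity $\bbE_*[b'/\beta-bf]=0$, and the consequence $\bbE_*[b'(T'-1)]=\beta\bbE_*[(\ell'-f'b)(T-z)]$ of~\eqref{eqn:b}. These yield
\[
\cG\ge-\bbE_*[\ell'(z)(T-z)]-\cI-O(\eps).
\]
Let $\Delta=\bbE_*[\ell(T)-\ell(z)-\ell'(z)(T-z)]\ge0$. Note that $m_2=a^2+\bbE_*\ell(T)$ and $v_*=\frac1{1+\beta}+\bbE_*\ell$. Adding~\eqref{eqn:H}, we obtain for small $\eps$
\begin{equation}\label{eqn:master}
m_2+\frac{\cH}{1+\beta}+\cG\ \ge\ v_*+\frac{\Gamma}{16}+\Delta-\cI-O(\eps).
\end{equation}
It remains to bound $\cI$, which measures the benefit of observing the differences. We will use the fact that $V(z)/z^2$ decreases in $|z|$. It implies
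\begin{equation}\label{eqn:peak}
\beta V(z)\ge2V\bigl(z\sqrt{\beta/2}\bigr),\qquad\text{and hence}\quad\rho_*(0)^{-2}\le8/\beta .
\end{equation}

\noindent{\bf Part (a):}
Take $\Xh=\Xb$ and put $S=\av y_i^2$, so that $\av X_i^2=\Xb^2+S$. By~\eqref{eqn:master} and Lemma~\ref{lem:balance}, it suffices to prove $\cI\le S+\Delta$.

The function $g_i-g_j$ has constant sign and magnitude at most $|y_i-y_j|$, so $|N_i-N_j|\le|y_i-y_j|F(1-F)$. Together with $0\le N_i\le2F(1-F)$, this gives
\[
\av(N_i-\bar N)^2\le\min(S,1)\,F^2(1-F)^2 .
\]
We claim that $4F(1-F)\le\rho_*(z)/\rho_*(0)$ at $m=T(z)$. With $p(z)=2\int_0^z\rho_*$, the claim says that $p^2+e^{-\beta V}\ge1$ on $[0,\infty)$. Equality holds at both ends, and the derivative of the left side is $e^{-\beta V}(4\rho_*(0)p-\beta f)$. For $\beta\ge2$, $p$ is a concave function of $f$ vanishing at zero. The derivative can therefore change sign only from positive to negative, which proves the claim.

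Using the claim, \eqref{eqn:peak}, and the first inequality in~\eqref{eqn:bprime},
\[
\cI\le\min(S,1)\,\tfrac18\bbE_*[b'T']\le\min(S,1)\,\tfrac\beta8\,\bbE_*[\ell'(z)T].
\]
Let $\alpha=1+\beta/8$. Since $\ell(x)/x^2$ increases in $|x|$ and $\ell$ is convex,
\[
\ell(T)\ge\alpha^2\ell(T/\alpha)\ge\alpha\ell'(z)T-\alpha^2\bigl(z\ell'(z)-\ell(z)\bigr).
\]
Therefore $\frac\beta8\bbE_*[\ell'(z)T]\le\Delta+(\alpha^2-1)\bbE_*[z\ell'-\ell]$. Integration by parts gives $\bbE_*[zff']=\beta/((\beta+1)(\beta+2))$, so by~\eqref{eqn:vstar}
\[
\bbE_*[z\ell'-\ell]=v_*+\frac1{1+\beta}-\frac{2\beta}{(\beta+1)(\beta+2)}\le\frac2{\beta^2}+\frac4{(\beta+1)(\beta+2)}\le\frac6{\beta^2}.
\]
Finally $6(\alpha^2-1)/\beta^2=\frac3{2\beta}+\frac3{32}<1$. Thus $\cI\le\min(S,1)(1+\Delta)\le S+\Delta$.

\medskip
\noindent{\bf Part (b):}
Here $\beta\ge8$, and $C$ denotes an absolute constant. Define $N_0$ from $f$ in the way $N_i$ was defined from $f_i$. Then $\av(N_i-\bar N)^2\le\av(N_i-N_0)^2$, and, conditionally on $\cY_t$,
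\[
N_0(m)-N_i(m)=\cov\bigl(k_i(\Xh),\chi_m(\Xh)\bigr),\qquad\chi_m(x)=\bbP[x+\eps\zeta>m].
\]
The function $\chi_m$ is increasing. Put $\Sigma(m)=\cov(\Xh,\chi_m(\Xh))\ge0$, whose integral over $m$ is $\var(\Xh\mid\cY_t)\le m_2$. By~\eqref{eqn:addition}, the oscillation and the Lipschitz constant of $k_i$ are both at most $2|\tau_i|$. Consequently $|N_i-N_0|\le2|\tau_i|\min(u,\Sigma)$, and
\[
\cI\le\av\tau_i^2\int\omega\sqrt{u\Sigma}\,dm,\qquad\omega:=\frac{\beta\,u\,b'(z)}{\rho_*(z)}\ \text{ at }m=T(z).
\]

Log-concavity and~\eqref{eqn:peak} give $u/\rho_*(z)\le\min\{1/(\beta|f(z)|),\sqrt{2/\beta}\}$. With~\eqref{eqn:bprime} and $V\le zf$, this yields $\omega\le8|z|+C\beta^{-1/2}$. From~\eqref{eqn:peak} and $V\le z^2/2$ we get $\bbE_*z^8\le C\beta^{-4}$. Markov's inequality then gives $\omega\le C\beta^{-1/2}u^{-1/8}$. Since $\int u^{3/4}\le6\sqrt{m_2}$, the Cauchy--Schwarz inequality shows that
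\[
\cI\le C\beta^{-1/2}m_2^{3/4}\av\tau_i^2\le C\beta^{-1/4}(m_2+1/\beta)\av\tau_i^2 .
\]

We now compare this with $\Gamma+\Delta$. By~\eqref{eqn:parts}, $a^2\le2/\beta+\nor{r}^2$, so $a\le\frac12+\nor{r}$. By~\eqref{eqn:addition}, $|\tau_i|\le\nor{k_i}+|\tau_i|a$. Hence $|\tau_i|\le2\nor{k_i}+2\nor{r}$, and $\tau_i^2/\beta\le C\Gamma_i$. Next, $\ell\le z\ell'$ and $|\ell'|\le2|z|$ give $m_2\le a^2+\Delta+2\sqrt{v_*m_2}$. It follows that
\[
m_2\le2a^2+2\Delta+4v_*\le C(1/\beta+\Gamma+\Delta).
\]
As $\tau_i^2\le1$, we conclude that $\cI\le C\beta^{-1/4}(\Gamma+\Delta)$. For $\beta$ above an absolute constant, the right side of~\eqref{eqn:master} is therefore at least $v_*+(c/\beta)\av\tau_i^2-O(\eps)$. Apply Lemma~\ref{lem:balance} and let $\eps\to0$. \qed

\subsection{Arbitrary Noise Levels: Proof of Theorem~\ref{thm:allnoise}}
The score has mean zero, so $\scal{\bar g}{s}\le\nor{s}^2/2\beta+\frac\beta2\var\bar g$. Also $\nor{s}^2\ge1/m_2$ and $\var g_i\le m_2$. Hence
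\[
\cH\ge\frac{\nor{s}^2}{2\beta}-\frac\beta2\av\var g_i\ge\frac1{2\beta m_2}-\frac{\beta m_2}2\ge1-\beta m_2 ,
\]
and Lemma~\ref{lem:balance} gives the bound $1/\beta$.

For the second bound take $\varrho=\frac12e^{-|z|}$ and $b=z|z|+2z$. Put $Q=\beta T$ and $\nu_i=N_i(T)/\varrho\in[0,2]$. Integration by parts gives $\int b\,g_i(T)\varrho=\int b'\nu_i\varrho$ and
\[
\beta^2m_2=\int Q^2\varrho\ge2\int zQ\varrho-2=\int b'Q'\varrho-2 .
\]
Since $\av(\nu_i-\bar\nu)^2\le\av(\nu_i-1)^2$,
\begin{align*}
\beta^2m_2+\cG+2&\ge\av\int b'\Bigl[\frac1{Q'}+Q'\Bigl(1-\frac{(\nu_i-1)^2}4\Bigr)-\nu_i\Bigr]\varrho\\
&\ge\av\int b'\Bigl[\sqrt{4-(\nu_i-1)^2}-\nu_i\Bigr]\varrho .
\end{align*}

We show that each of the last integrals is at least $4$. It is a concave functional of $g_i\circ T$, and $g_i\circ T$ is a mixture of the functions $\sgn(z-z_0)$ with $z_0\in[-\infty,\infty]$. By symmetry it suffices to treat one such function with $z_0\ge0$. Put $d=1-e^{-z_0}$. Then $\nu$ equals $1-d$ on $z<0$, equals $1+d$ on $z>z_0$, and is monotone in between. Moreover $\int b'\varrho=4$ and $\int b'\nu\varrho=e^{-z_0}(2+z_0)^2$. The integral is thus at least
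\[
4\sqrt{4-d^2}-e^{-z_0}(2+z_0)^2 .
\]
This equals $4$ at $d=0$. Its derivative in $d$ is $z_0(2+z_0)-4d/\sqrt{4-d^2}$, which is nonnegative because $z_0\ge d$ and $(2+d)\sqrt{4-d^2}\ge4$ on $[0,1]$.

We have shown that $\beta^2m_2+\cG\ge2$, using only that the nonlinearity is nondecreasing and bounded by one. Lemma~\ref{lem:balance} gives the bound $2/\beta^2$, and the comparison with $v_*$ follows from~\eqref{eqn:vstar}. \qed

\subsection{Learning Time: Proof of Theorem~\ref{thm:speed}}
Constants may now depend on $n$, $\sigma$ and $\eta$. Let $\ba_j=P(1,\dots,1,-1,\dots,-1)$, with $j$ entries equal to $1$, so that $\ba_n=\ba_0=0$. Let $\ba$ be the centroid of $\ba_0,\dots,\ba_{n-1}$. For $d=|j-l|$ we have $|\ba_j-\ba_l|^2=4d(n-d)/n$. The mean of this over $l=0,\dots,n-1$ is $2(n^2-1)/3n$, whatever $j$ is. All the points are therefore equidistant from their centroid, with
\begin{equation}\label{eqn:sphere}
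|\ba_j-\ba|^2=\frac{n^2-1}{3n}=2\sigma^2\gamma .
\end{equation}

\noindent{\bf Lower Bound:}
When $X_1\le\dots\le X_n$, the drift $-P\tanh X$ of $Z$ is a convex combination of the $\ba_j$. In general, then, it lies within $\sigma\sqrt{2\gamma}$ of the vector $\ba(t)$ obtained by permuting $\ba$ according to the current ranking of the circuits, with ties broken by index. This ranking is determined by $Z$ and the seed.

Let $\mathbb Q$ be the Girsanov transform of $\bbP$ that changes the drift of $Z$ to $\ba(t)$. By uniqueness in law, $Z$ and the seed are independent of $\theta$ under $\mathbb Q$. Under $\bbP$, the log-likelihood ratio $\log(d\bbP/d\mathbb Q)$ at time $t$ is at most $\gamma t$ plus a martingale of variance at most $2\gamma t$. With probability $1-o(1)$ it is thus at most $(1-3\eta/4)\log R$, and also $|M_t|\le2t_R$.

Now $\Xh_t=\hat\theta-\theta+M_t$, where $\hat\theta=\bar U_t+A_t$ depends only on $Z$ and the seed. The event $|\hat\theta-\theta|\le R^{\eta/2}+2t_R$ has $\mathbb Q$-probability $O(R^{\eta/2-1})$. Its $\bbP$-probability is therefore $O(R^{-\eta/4})+o(1)$, which proves (a).

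\medskip
\noindent{\bf Upper Bound:}
We use inputs $U=-Z+q$ with $q$ piecewise constant, so that $X_i=q_i-\theta+M$. Throughout, $M$ has drift at most one in magnitude and a fixed diffusion coefficient.

{\em Stage 1: dispersion.} Work in rounds of a small fixed length $h$, up to a time $t_1=(1+\eta/2)t_R+O(1)$. Maintain a probability measure $\mu_j$, with $\mu_0$ uniform on $[-2R,2R]$. In round $j$, draw a fresh uniform variable $\upsilon\in[0,1]$ and let $q_i$ be the $(i-1+\upsilon)/n$ quantile of $\mu_j$. Give each point $x$ the label $\#\{i:q_i<x\}$ modulo $n$. Every label has mass $1/n$. After observing the increment $\delta Z$, put $\xi=(\delta Z-h\ba)/\sigma^2$ and multiply $\mu_j$ on label $l$ by
\[
\Lambda_l=\frac{\exp\scal{\ba_l-\ba}{\xi}}{\frac1n\sum_{l'=0}^{n-1}\exp\scal{\ba_{l'}-\ba}{\xi}} .
\]
The function $\log\Lambda_l$ is Lipschitz in $\xi$, and equals $\scal{\ba_l-\ba}{\xi}-\frac1{2n}\sum_{l'}\scal{\ba_{l'}-\ba}{\xi}^2+O(|\xi|^3)$. If $\delta Z=h\ba_l+\sigma P\,\delta B$, its mean is $\gamma h+O(h^{3/2})$ by~\eqref{eqn:sphere}. Fix $h$ so that this is at least $(1-\eta/8)\gamma h$.

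Let $J=[\theta-3t_1,\theta+3t_1]$, and consider $\log\mu_j(J)$, which starts above $-\log R$. Its increments are bounded by $C|\xi|$, so their second moments given the past and $\upsilon$ are bounded. Suppose a round begins with $\mu_j(J)\le p_0$ and $|M|\le2t_1$. With probability at least $1-np_0$, no $q_i$ lies in $J$. In that case $J$ carries one label $l$, each $X_i$ starts at distance at least $t_1$ from zero with the sign of $q_i-\theta$, and $\delta Z=h\ba_l+\sigma P\,\delta B+o(1)$ in mean. For a small constant $p_0$ and large $R$, the conditional mean increment of $\log\mu_j(J)$ is therefore at least $(1-\eta/4)\gamma h$.

If every round began in this way, $\log\mu_j(J)$ would end above $\frac\eta8\log R-O(1)$, up to a martingale of variance $O(\log R)$. But it cannot exceed zero, and $\sup_{t\le t_1}|M_t|\le2t_1$ with probability $1-o(1)$. So, with probability $1-o(1)$, some $\mu_j(J)$ exceeds $p_0$. List the quantiles of all the $\mu_j$ at levels that are multiples of $p_0$. This list has $O(t_1)$ entries, and one of them then lies in $J$.

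{\em Stage 2: bisection.} Let $\theta'=\theta-M_{t_1}$, and let $\mathcal L$ consist of the $O(t_1^2)$ integers within $6t_1$ of the list. With probability $1-o(1)$, it contains every integer within $t_1$ of $\theta'$. To test $x\in\mathcal L$, hold $q_1=x$ and $q_2=\dots=q_n=3R$ for time $t_1^{1/4}$. The drift of $Z_1-Z_2$ is $1-\tanh X_1-o(1)$, and we declare $x<\theta'$ if its observed average slope exceeds one.

Bisection of $\mathcal L$ takes $O(\log t_1)$ tests and time less than $t_1^{1/3}$. With probability $1-o(1)$, $M$ moves by at most $2t_1^{1/3}$ during this stage, and the noise changes every observed slope by less than $1/2$. All tests with $|x-\theta'|\ge3t_1^{1/3}$ are then correct. The bisection ends with neighboring elements of $\mathcal L$, and the upper one, $x_+$, satisfies $|x_+-\theta'|\le3t_1^{1/3}+1$.

{\em Stage 3: synchrony.} Set $q=x_+\one$ from now on. The circuits follow the synchronized diffusion from a point of size $O(t_1^{1/3})$. This diffusion reaches zero in expected time $O(t_1^{1/3})$, and from zero it converges to $\rho_*$ in total variation. A further time $\sqrt{t_1}$ therefore suffices. The three stages take less than $(1+\eta)t_R$ for large $R$, and all estimates are uniform in $\theta$. This proves (b). \qed

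\end{document}
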